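\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\States}{\mathsf{States}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\apass}{\mathtt{pass}}
\newcommand{\aend}{\mathtt{end}}
\newcommand{\atry}{\mathtt{try}}
\newcommand{\await}{\mathtt{wait}}
\newcommand{\aquit}{\mathtt{quit}}
\newcommand{\astop}{\mathtt{stop}}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Two-Player Concurrent Reachability Games with Invisible Actions\\
Need Not Have Approximate Equilibria}
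\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider concurrent games on finite graphs in which strategies are
randomized and have unbounded memory, but depend only on the sequence of
visited states: they see no past action, not even the player's own. Bouyer,
Markey and Stan asked whether two-player reachability games always have Nash
equilibria in this model. We show that even approximate equilibria can fail to
exist. There are a two-player reachability game with deterministic transitions
and an $\epsilon>0$ such that the game has no $\epsilon$-Nash equilibrium. If
transitions may be stochastic, seven states suffice. Vieille's existence
theorem for two-player games with observed actions therefore does not extend
to this class of strategies.
\end{abstract}

\section{Introduction}

Concurrent games on graphs describe systems made of several components that
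act simultaneously, each with a goal of its own. A component is often
controlled on the basis of the successive states of the system, with no record
of the commands that produced them. Think of two processes that share a
channel and read a common log. The log says that a message went through, but
not which attempts were made. A standard model in verification accordingly
defines a strategy as a map from sequences of states to distributions over
actions. We then say that actions are \emph{invisible}.

The basic notion of stable behaviour in such games is Nash
equilibrium~\cite{Nash50}. Since plays may be infinite, payoffs are not
continuous in the strategies, and equilibria may be missing. The usual remedy
is to tolerate small gains, and to look for an \emph{$\epsilon$-Nash
equilibrium}, in which no player gains more than $\epsilon$ by deviating. For
two players who observe all actions this remedy always works: by Vieille's
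theorem~\cite{Vie00}, games with terminal rewards have $\epsilon$-Nash
equilibria for every $\epsilon>0$.

For invisible actions, Bouyer, Markey and Stan proved that the existence of a
Nash equilibrium is undecidable with three players~\cite{BMS14}. They then
introduced \emph{equilibria under imprecise deviations}, and showed that these
always exist~\cite{BMS16}. In the latter paper they ask whether two-player
games always have a Nash equilibrium when terminal rewards are in $\{0,1\}$,
that is, when objectives are reachability objectives. They regard
$\epsilon$-Nash equilibrium as a second relaxation whose existence is
guaranteed.

In this paper we answer their question negatively, and we show that the
additive relaxation does not restore existence. We construct a two-player
reachability game with invisible actions that has no $\epsilon$-Nash
equilibrium for some $\epsilon>0$, whatever memory the strategies use. The
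game can be taken stochastic with seven states (Theorem~\ref{thm:stoch}), or
deterministic (Theorem~\ref{thm:det}). The number of players is optimal,
since a single player always has $\epsilon$-optimal strategies. Our proof uses
compactness and gives no numerical value of $\epsilon$. It does not cover
strategies that recall their own past actions.

The construction has two ingredients. The first is a state with a self-loop
where each player secretly sets a flag, which slightly changes the probability
of leaving the state. These flags cut the set of possible equilibrium payoffs
into separate pieces. The second is a cycle through that state, along which
each piece can only be sustained by another one, until none is left. The main
difficulty is that an approximate equilibrium may terminate arbitrarily slowly,
so that its limit says nothing. We deal with this by locating rounds in which
the players' errors are negligible \emph{relative to} the probability of
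progress.

\smallskip\noindent
\textbf{Related work.}
Existence of $\epsilon$-Nash equilibria is stated for reachability objectives
in~\cite{CMJ04}, and for two players with parity objectives in~\cite{Cha05}.
Our result shows that neither statement holds for strategies that depend on
states only. It does not conflict with results for observed actions, such as
Vieille's theorem or the recent preprint of Yin~\cite{Yin26}, which treats any
finite number of players and bounded Borel payoffs.

Flesch, Thuijsman and Vrieze proved that two-player terminal-reward games with
a single non-final state have stationary $\epsilon$-Nash equilibria, and that
stationary strategies do not suffice with more states~\cite{FTV96}. The
closest negative results are also theirs~\cite{FTV03}. They concern
limit-average games in which the players see the states and their own actions.
Their counterexample has three players when payoffs are observed, and two
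players when the opponent's payoffs are hidden too. In our games, payoffs are
determined by the states, which both players see.

We describe a profile by its payoffs and its best-response payoffs, as do
Brice, Henzinger and Thejaswini~\cite{BHT26}. The recursive study of sets of
equilibrium payoffs goes back to~\cite{APS90}. Section~\ref{sec:det} adapts
jointly controlled lotteries~\cite{AM95} and Shapley's cyclic
game~\cite{Sha64}.

\section{Definitions}

We use the model of~\cite{BMS16}, with two players. We write
$t^+=\max(t,0)$.

\subsection{Concurrent games}

\begin{definition}
A \emph{game} consists of a finite set $\States$, a finite non-empty set of
actions for each player $i\in\{1,2\}$ in each state, and a transition function
$\Tab$ that maps a state and a pair of actions to a distribution over
$\States$. Some sink states are \emph{final}, and each of them carries a reward
vector in $\mathbb R^2$. The game is \emph{deterministic} if all distributions
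are Dirac. It is a \emph{reachability game} if all reward vectors are in
$\{0,1\}^2$.
\end{definition}

A play \emph{terminates} if it enters a final state, and it then pays the
reward of that state. Every other play pays $(0,0)$.

\subsection{Strategies and outcomes}

\begin{definition}
A \emph{strategy} of player $i$ maps each $h\in\States^+$ to a distribution
over her actions in the last state of $h$. A \emph{profile} is a pair
$\sigma=(\sigma_1,\sigma_2)$ of strategies. A \emph{position} is a pair
$(s,\sigma)$ of a state and a profile.
\end{definition}

The players randomize independently. We write $u_i(s,\sigma)$ for the expected
payoff of player $i$ when $\sigma$ is played from $s$, and $b_i(s,\sigma)$ for
the supremum of her expected payoffs over all her unilateral deviations. The
\emph{regret} of the position is
\[
R=(b_1-u_1)+(b_2-u_2)\ge 0 .
\]

Fix a position $(s,\sigma)$. Let $P(s')$ be the probability that the next
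state is $s'$. The play then continues from $s'$ with the profile
$h\mapsto\sigma(sh)$, and we write $b^{s'}$ and $R^{s'}$ for the vector $b$ and
the regret of this new position. They are defined even if $P(s')=0$. Since
actions are invisible, they do not depend on which actions led to $s'$.

The \emph{one-shot game} of the position is the matrix game in which a pair of
actions $a$ pays $\sum_{s'}\Tab(s,a)(s')\,b^{s'}$. The \emph{value} of an
action of player $i$ is what it pays her in that game against the distribution
$\sigma_{3-i}(s)$. By the Bellman equation, $b_i$ is the largest value of an
action of player $i$. Hence the \emph{local regret}
\[
\rho=\sum_{i=1,2}\Bigl(b_i-\sum_{s'}P(s')\,b_i^{s'}\Bigr)
\]
is a sum of two non-negative terms, and no player gains more than $\rho$ by
deviating in the one-shot game. Moreover
\begin{equation}\label{eq:regret}
R=\rho+\sum_{s'}P(s')\,R^{s'} .
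\end{equation}

\subsection{Nash equilibria}

\begin{definition}
A profile $\sigma$ is an \emph{$\epsilon$-Nash equilibrium} from $s$ if
$b_i(s,\sigma)\le u_i(s,\sigma)+\epsilon$ for $i=1,2$. We write $W_s$ for the
set of all limits of $b(s,\sigma^k)$, where $(\sigma^k)_k$ is a sequence of
profiles whose regrets at $s$ tend to $0$.
\end{definition}

The set $W_s$ is compact, and its points are also limits of the payoffs
$u(s,\sigma^k)$. It is non-empty if and only if there is an $\epsilon$-Nash
equilibrium from $s$ for every $\epsilon>0$.

\section{A game without approximate equilibria}

This section is devoted to the following result.

\begin{theorem}\label{thm:stoch}
There are a two-player stochastic reachability game with seven states, a state
$s$ and an $\epsilon>0$ such that, with invisible actions, there is no
$\epsilon$-Nash equilibrium from $s$.
\end{theorem}

We work with a game $\calG$ that has four non-final states and non-negative
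rewards, and we turn it into a reachability game at the end.

\subsection{The game}

The non-final states of $\calG$ are $\sH$, $\sS_2$, $\sS_1$ and $\sL$. We
describe a transition by an expression $\sum_s\lambda_s\,s+v$, where $s$ ranges
over these states and $v\in\mathbb R^2$. The play moves to $s$ with probability
$\lambda_s$. With the remaining probability, if any, it moves to a final state
of reward $v/(1-\sum_s\lambda_s)$. The payoff of the transition in a one-shot
game is thus obtained by substituting $b^s$ for $s$ in the expression.

Let $\eta=10^{-4}$. For $\alpha,\beta\in\{0,1\}$, put
\[
T_{\alpha\beta}=(3-\alpha-\beta)\,\eta\,\sH+(\alpha+\beta)\,\eta\,(78,4).
\]
The game is given in Fig.~\ref{fig:game}. We call $\alpha$ the \emph{flag} of
player~1 and $\beta$ the flag of player~2. An action name without a subscript
stands for both of its versions.

\begin{figure}[tb]
\centering
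\begin{tikzpicture}[>=latex,
  st/.style={draw,circle,minimum size=9mm}]
\node[st] (H) at (0,0) {$\sH$};
\node[st] (B) at (2.4,0) {$\sS_2$};
\node[st] (A) at (4.8,0) {$\sS_1$};
\node[st] (L) at (7.2,0) {$\sL$};
\draw[->] (H) -- (B);
\draw[->] (B) -- (A);
\draw[->] (A) -- (L);
\draw[->] (L) to[bend right=25] (H);
\draw[->] (H) to[out=150,in=210,looseness=6] (H);
\end{tikzpicture}

\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
State $\sH$ & $\await_\beta$ & $\aquit_\beta$\\\hline
$\apass$ & $\sS_2$ & $\sS_2$\\\hline
$\aend$ & $(70,0)$ & $(70,2)$\\\hline
$\await_\alpha$ & $\sH$ & $\eta\,\sS_2+T_{\alpha0}+(86,\,2+4\alpha)$\\\hline
$\atry_\alpha$ & \multicolumn{2}{c}{$\frac12\sS_2+T_{\alpha\beta}
   +(50+150\beta,\,101-\alpha\beta)$}
\end{tabular}

\bigskip
\begin{tabular}{lll}
State $\sS_2$, player 2: & $\apass\mapsto\sS_1$, &
  $\astop\mapsto\eta\,\sS_1+(1-\eta)(0,60)$\\
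State $\sS_1$, player 1: & $\apass\mapsto\sL$, &
  $\astop\mapsto\eta\,\sL+(1-\eta)(150,40)$\\
State $\sL$, player 1: & $\apass\mapsto\sH$, &
  $\atry_\alpha\mapsto T_{\alpha\beta}+(100+100\beta,\,101-\alpha\beta)$
\end{tabular}
\caption{The game $\calG$; final states are not drawn. In $\sH$, player~1
chooses the row and player~2 the column. In $\sS_i$, only player $i$ has a
choice. In $\sL$, player~2 chooses $\beta$.}
\label{fig:game}
\end{figure}

All rewards lie in the convex set $\{w\in[0,500]^2: w_1\le 87+2w_2\}$, and so
does $(0,0)$. For instance, the rewards reached by $\atry$ in $\sH$ satisfy
$w_1\le401$ and $w_2\ge200$. Therefore all vectors $b$ lie in $[0,500]^2$, and
\begin{equation}\label{eq:feas}
w_1\le 87+2w_2\qquad\text{for all $s$ and all $w\in W_s$.}
\end{equation}
The terms $T_{\alpha\beta}$ and $\eta\,\sS_2$ together contribute between $0$
and $0.2$ to each coordinate of a one-shot payoff.

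Because of $\astop$, every position in $\sS_2$ has $b_2\ge59$. Because of
$\aend$ and $\aquit$, it follows that
\begin{equation}\label{eq:floor}
b_1\ge70\quad\text{and}\quad b_2\ge2\qquad\text{at every position in }\sH .
\end{equation}
In $\sS_1$ and $\sL$ we have $b_1\ge100$. So $b_1+b_2\ge59$ in every non-final
state.

Two sets of payoffs play a special role:
\[
I=[85,97]\times[0,3],\qquad D=\{w: w_1\ge192,\ w_2\ge61\}.
\]
Informally, players who expect a payoff in $D$ prefer to pass. They terminate
only if the play would otherwise continue from $\sH$ with a payoff in $I$. A
payoff in $I$ comes from player~2 quitting while player~1 waits, and player~1
waits only if she expects little in $\sS_2$. But payoffs in $I\cup D$ at $\sH$
produce only payoffs in $D$ at $\sS_2$. Most of the proof consists in showing
that nothing outside $I\cup D$ can occur at $\sH$.

\subsection{Tests and witnesses}

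\begin{definition}
A \emph{local test} is a Lipschitz function $f\colon[0,500]^2\to[0,\infty)$,
with \emph{scope} $C=\{\sH\}$. A \emph{global test} is such a function that is
also convex in its second argument, with scope $C=\{\sH,\sS_2,\sS_1,\sL\}$. A
test is \emph{active} if $f(w)>0$ for some $s\in C$ and $w\in W_s$.
\end{definition}

Given a test and a position in $C$, we write $e=\sum_{s'\notin C}P(s')$ for the
probability of leaving the scope in one round.

\begin{lemma}\label{lem:drift}
For every test $f$ there is $c>0$ such that, at every position in its scope,
\[
f(b)-\sum_{s'\in C}P(s')f(b^{s'})\le c\,(e+\rho).
\]
\end{lemma}

\begin{proof}
Suppose that only one state $s'\in C$ can be reached in one round. Then
$P(s')=1-e$ and $b=b^{s'}+O(e+\rho)$, which gives the claim.

The remaining case is that of a global test in $\sH$. Let $z=b^{\sS_2}$ and
$p=b^{\sH}$. Let $\pi$ be the probability of $\apass$, and $\pi'$ that of
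$(\await,\await)$. Every other pair of actions terminates with probability at
least $1/3$, so $\pi+\pi'\ge1-3e$. Hence $b_2=\pi z_2+\pi'p_2+O(e+\rho)$, and
by convexity
\[
f(b)\le \pi f(b_1,z_2)+\pi' f(b_1,p_2)+O(e+\rho).
\]
The value of $\apass$ is $z_1$, so $\pi|b_1-z_1|\le\rho$. The value of
$\await_\alpha$ differs from $p_1$ by at most $500$ times the probability of
$\aquit$, and $(\await,\aquit)$ has probability at most $3e$. So
$\pi'|b_1-p_1|\le\rho+1500e$. Thus $f(b)\le\pi f(z)+\pi'f(p)+O(e+\rho)$, where
$\pi\le P(\sS_2)$ and $\pi'\le P(\sH)$.
\end{proof}

We now consider sequences of positions, all in the same state of $C$ and with
$e>0$. We omit the index of the sequence, and we do not assume that $e\to0$. By
passing to a subsequence, we always arrange that the finitely many bounded
quantities under consideration converge. We also arrange that, for each event
of the first round, its probability divided by $e$ converges in $[0,\infty]$.
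The event is \emph{significant} if this limit is positive, and
\emph{negligible} otherwise. An event whose probability does not tend to $0$ is
significant.

\begin{proposition}\label{prop:witness}
Every active test $f$ has a \emph{witness}, that is, a sequence of positions as
above such that:
\begin{itemize}
\item[\textup{(W1)}] $R\to0$ and $\rho=o(e)$;
\item[\textup{(W2)}] $R^{s'}\to0$ whenever moving to $s'$ is significant;
\item[\textup{(W3)}] for some constant $m>0$, we have $f(b)\ge m$ and
$f(b)\ge\sum_{s'\in C}P(s')f(b^{s'})+m\,e$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $m>0$ so small that the test $g=(f-m)^+$ is active. Let $G=\max g$, and
let $c$ be given by Lemma~\ref{lem:drift} for $g$. Fix $k\ge\max(G,2c)$. Define
$\Psi=(g(b)-kR)^+$ at positions in $C$, and $\Psi=0$ elsewhere. Since $g$ is
active, $\sup\Psi>0$.

Where $\Psi>0$ we have $R<G/k\le1$, hence $u_1+u_2\ge58$, so the play
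terminates with probability at least $1/20$. Suppose that
$\Psi\le\sum_{s'}P(s')\Psi^{s'}$ at every position in $C$. Iterating, $\Psi$ is
at most $\sup\Psi$ times the probability of staying in $C$ forever. This gives
$\sup\Psi\le\frac{19}{20}\sup\Psi$, which is false.

So some position in $C$ has $\Psi>\sum_{s'}P(s')\Psi^{s'}$. Put
$g^{s'}=g(b^{s'})$ for $s'\in C$, and $g^{s'}=0$ otherwise.
Using~\eqref{eq:regret} and the identity $(t-t')^++t'=t+(t'-t)^+$, we get
\[
k\rho+\sum_{s'}P(s')\bigl(kR^{s'}-g^{s'}\bigr)^+
\;<\;g(b)-\sum_{s'}P(s')\,g^{s'}\;\le\;c\,(e+\rho).
\]
It follows that $e>0$, that $\rho\le2ce/k$, and that
$P(s')(R^{s'}-G/k)^+\le2ce/k$ for each $s'$. The middle expression is positive,
so $f(b)>m$ and
\[
f(b)-m>\sum_{s'\in C}P(s')f(b^{s'})-m(1-e).
\]
Letting $k\to\infty$ and taking a subsequence, we obtain a witness.
\end{proof}

A witness is called local or global according to its test. We write $w$ for the
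limit of $b$, and we mark other limits with a bar. The following consequences
will be used without further mention.
\begin{itemize}
\item If the witness is in state $s$, then $w\in W_s$ and $f(w)>0$. If moving
to $s'$ is significant, the limit of $b^{s'}$ is in $W_{s'}$.
\item Each action of player $i$ has limit value at most $w_i$, with equality if
the action is significant. If its probability does not tend to $0$, its value
is $b_i-o(e)$. Indeed, the probability of an action times its shortfall from
$b_i$ is at most $\rho$.
\item An estimate $f(b)\le P(s')f(b^{s'})+o(e)$ with $s'\in C$
contradicts~(W3).
\end{itemize}

For a witness in $\sH$ or $\sL$, we write $p=b^{\sH}$. We let $x$ be the
probability of $\atry$, and $\psi$ the probability of $\beta=1$. In $\sH$ we
also write $z=b^{\sS_2}$, and we let $y$ be the probability of $\aquit$. Since
$z_1$ is the value of $\apass$, we have $\bar z_1\le w_1$. Finally, $Q$ is the
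one-shot payoff of $(\await_\alpha,\aquit)$, averaged over the law of $\alpha$
given $\await$; if $\await$ has probability $0$ we take $\alpha=0$. Thus
$Q\in[86,87]\times[2,7]$, and the average value of $\await$ is
$yQ_1+(1-y)p_1$.

\begin{lemma}\label{lem:flags}
Consider a witness in $\sH$ or $\sL$.
\begin{itemize}
\item[\textup{(a)}] Suppose that $\atry$ is significant. Then
$\bar p\in W_{\sH}$. If $\bar p_1>78$ and $\bar p_2<4$, then $\psi\to1$. If
$\bar p_1<78$ or $\bar p_2>4$, then $\psi\to0$.
\item[\textup{(b)}] Suppose that the state is $\sH$, that $(\await,\aquit)$ is
significant, and that $\aend$ is negligible. Then $\bar p\in W_{\sH}$,
$\bar z\in W_{\sS_2}$ and $\bar p_2\le\bar Q_2$. If $\bar p_1<78$ then
$\bar Q_2\ge6$, and if $\bar p_1>78$ then $\bar Q_2\le3$.
\end{itemize}
\end{lemma}

\begin{proof}
The memberships hold because the states concerned are reached with conditional
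probability at least $\eta$.

Changing $\alpha$ from $0$ to $1$ adds $\eta(78-p_1)$ to the payoff of player~1
under $\atry$ and under $(\await,\aquit)$, and adds nothing under
$(\await,\await)$. So, within each of the first two events, $\alpha=1$ is
negligible if $\bar p_1>78$, and $\alpha=0$ is negligible if $\bar p_1<78$.
This gives the two bounds on $\bar Q_2$.

Changing $\beta$ from $0$ to $1$ adds $x\eta(4-p_2)-x'$ to the value of an
action of player~2, where $x'$ is the probability of $\atry_1$. In the first
case of~(a), $x'=o(x)$, so this quantity is eventually at least a positive
constant times $e$. In the second case, $x'=x-o(x)$ or $\bar p_2>4$, so it is
eventually at most a negative constant times $e$. As $\rho=o(e)$, the claims on
$\psi$ follow.

In~(b), by replacing $\aquit$ with $\await$, player~2 gains $p_2-Q_2$ times the
probability of $(\await,\aquit)$, minus $o(e)$. Hence $\bar p_2\le\bar Q_2$.
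\end{proof}

\subsection{An isolated set of payoffs}

The next lemma separates $I$ from the rest of $W_{\sH}$.

\begin{lemma}\label{lem:gap}
Let $\Omega=\{w:w_1>70,\ w_2<5\}$. Then $W_{\sH}\cap\Omega\subseteq I$.
Moreover, if $W_{\sH}\cap I\ne\emptyset$, then some point of $W_{\sS_2}$ has
first coordinate at most $97$.
\end{lemma}

\begin{proof}
Consider any local witness with $w\in\Omega$. By~\eqref{eq:feas}, $w_1\le97$.
The action $\aend$ has value $70$, so it is negligible. So is $\apass$:
otherwise $\bar z_1=w_1$, and $\atry$ would have limit value at least
$50+w_1/2>w_1$.

By waiting, player~2 therefore secures $b_2\ge100x+(1-x)p_2-o(e)$. Hence
$\bar x\le1/20$, $\bar p_2\le w_2$, and
\begin{equation}\label{eq:height}
5-b_2\le(1-x)(5-p_2)+o(e).
\end{equation}
Player~1 waits with probability $1-x-o(e)$, which does not tend to $0$. So
$\bar p\in W_{\sH}$, and
\begin{equation}\label{eq:width}
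b_1=yQ_1+(1-y)p_1+o(e),\qquad P(\sH)\ge(1-x)(1-y)-o(e).
\end{equation}
If $(\await,\aquit)$ is negligible, then $y=o(e)$ and $\bar p_1=w_1$. If it is
significant, then $\bar p_1\ge78$. Indeed, the limit value of $\aquit$ is at
least $100\bar x+(1-\bar x)\bar Q_2\ge\bar Q_2$, so $\bar Q_2<5$ and
Lemma~\ref{lem:flags}(b) applies.

\emph{First coordinate.} Let $\tau(t)=\min(t-70,\,85-t)^+$, and suppose that the
local test $f(w)=\tau(w_1)(5-w_2)^+$ is active. Its witness has $w\in\Omega$ and
$w_1<85$. We claim that
\[
\tau(b_1)\le(1-y)\tau(p_1)+o(e).
\]
If $y=o(e)$, this follows from~\eqref{eq:width}. Otherwise, \eqref{eq:width}
and $Q_1\ge86$ give $78\le\bar p_1\le w_1<85$. Then $\tau(t)=85-t$ near both
points, and the claim follows again from~\eqref{eq:width}. Multiplying
by~\eqref{eq:height}, we get $f(b)\le P(\sH)f(p)+o(e)$, a contradiction. So
every point of $W_{\sH}\cap\Omega$ has first coordinate at least $85$.

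For any local witness with $w\in\Omega$, the first part of the proof shows that
$\bar p\in W_{\sH}\cap\Omega$. Hence $\bar p_1\ge85$, and there are two cases.
\begin{itemize}
\item[(i)] $\bar p_2<4$. Then $\atry$ is negligible, since otherwise
$\psi\to1$ and $w_1\ge200$. Some way of leaving $\sH$ is significant, so
$(\await,\aquit)$ is. By Lemma~\ref{lem:flags}(b),
$w_2\le\max(\bar p_2,\bar Q_2)\le3$ and $\bar z\in W_{\sS_2}$.
\item[(ii)] $\bar p_2\ge4$. Then $y=o(e)$ by Lemma~\ref{lem:flags}(b).
\end{itemize}

\emph{Second coordinate.} Suppose that the local test
\[
f(w)=(w_1-80)^+\min(2w_2-6,\,5-w_2)^+
\]
is active. Its witness has $w\in\Omega$ and $w_2>3$, so it is in case~(ii).
Then $b_1=p_1+o(e)$ and $4\le\bar p_2\le w_2<5$. Near $\bar p_2$ and $w_2$, the
second factor of $f$ is $t\mapsto5-t$. So \eqref{eq:height}
and~\eqref{eq:width} give $f(b)\le P(\sH)f(p)+o(e)$, a contradiction. This
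proves $W_{\sH}\cap\Omega\subseteq I$.

Finally, if $W_{\sH}$ meets $I$, the local test $(w_1-80)^+(4-w_2)^+$ is active.
Its witness is in case~(i), so $\bar z\in W_{\sS_2}$ and
$\bar z_1\le w_1\le97$.
\end{proof}

\begin{corollary}\label{cor:try}
Consider a witness in $\sH$ or $\sL$ for which $\atry$ is significant. Then one
of the following holds:
\begin{itemize}
\item $\bar p\in W_{\sH}\cap I$ and $w_1\ge200$;
\item $w_1\le102$, and if the state is $\sH$ then $w_1\le\bar z_1/2+51$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\bar p\in W_{\sH}$, and $w_1$ is the limit value of some
$\atry_\alpha$. If $\bar p\in I$, then $\psi\to1$ and $w_1\ge200$. Otherwise
$\bar p_1\le70$ or $\bar p_2\ge5$ by Lemma~\ref{lem:gap}, so $\psi\to0$. In
$\sL$ this gives $w_1\le101$. In $\sH$ it gives
$w_1\le\bar z_1/2+51\le w_1/2+51$.
\end{proof}

\subsection{Payoffs along the cycle}

We now show that the players cannot be indifferent between passing and stopping
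in a way that creates intermediate payoffs. We first list the ways in which the
play can terminate when player~1 expects a high payoff.

\begin{lemma}\label{lem:high}
Consider a global witness with $w_1>110$.
\begin{itemize}
\item In $\sH$ or $\sL$, we have $\bar p\in W_{\sH}\cap I$ and $w_1\ge200$.
Moreover, $\aend$ and the actions $\await$ of player~1 are negligible in $\sH$,
and $\apass$ is negligible in $\sL$.
\item In $\sS_1$, with $d=b^{\sL}$, we have $\bar d_1\le w_1\le150$ and
$b=(1-e)d+e\,(150,40)+o(e)$.
\item In $\sS_2$, with $d=b^{\sS_1}$, we have $\bar d_2\le w_2\le60$ and
$b=(1-e)d+e\,(0,60)+o(e)$.
\end{itemize}
\end{lemma}

\begin{proof}
In $\sH$, the action $\aend$ is negligible. Suppose that $(\await,\aquit)$ is
significant. Then $\bar p\in W_{\sH}$, and
$w_1=\bar y\bar Q_1+(1-\bar y)\bar p_1$ forces $\bar p_1>110$.
By~\eqref{eq:feas}, $\bar p_2>11>\bar Q_2$, against Lemma~\ref{lem:flags}(b).

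Some way of terminating is significant. So in $\sH$, as in $\sL$, the action
$\atry$ is significant, and the first case of Corollary~\ref{cor:try} holds.
Then $\await$ in $\sH$ and $\apass$ in $\sL$ have limit value at most $97$, so
they are negligible.

In $\sS_1$ and $\sS_2$, the action $\astop$ is significant. Comparing its value
with that of $\apass$ gives the inequalities. The expressions for $b$ follow
from $\rho=o(e)$.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $s$ be a non-final state and $w\in W_s$.
\begin{itemize}
\item[\textup{(a)}] If $w_1>150$, then $w_2\ge61$.
\item[\textup{(b)}] If $110<w_1<192$, then $w_2\le50$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that the global test $f(w)=(w_1-150)^+(61-w_2)^+$ is active, and
apply Lemma~\ref{lem:high} to its witness. The state is not $\sS_1$, because
$w_1>150$. It is not $\sL$, where we would have $x\to1$ and $w_2\ge100$.

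In $\sH$, the action $\apass$ has probability $1-x-o(e)$, and
$b_2\ge100x+(1-x)z_2-o(e)$. Since $w_2<61$, we have $\bar x<1$. Therefore
\[
b_1=z_1+o(e),\qquad 61-b_2\le(1-x)(61-z_2)+o(e).
\]
This gives $f(b)\le P(\sS_2)f(z)+o(e)$, a contradiction.

In $\sS_2$, we have $b_1-150\le(1-e)(d_1-150)+o(e)$, and $b_2\ge d_2$ because
player~2 can pass. This gives $f(b)\le(1-e)f(d)+o(e)$, again a contradiction.

(b) Let $\tau(t)=\min(t-110,\,192-t)^+$, and suppose that the global test
$f(w)=\tau(w_1)(w_2-50)^+$ is active. Its witness has $110<w_1<192$, so it is in
$\sS_1$ or $\sS_2$.

In $\sS_1$, if $\bar d_1<150$ then $\apass$ is negligible and $w_2\le41$, which
is false. So $\bar d_1=150$, and
\[
b_1=d_1+o(e),\qquad b_2-50\le(1-e)(d_2-50)+o(e).
\]
In $\sS_2$, if $\bar d_2<60$ then $\apass$ is negligible and $w_1\le1$, which is
false. So $\bar d_2=60$, and
\[
b_2=d_2+o(e),\qquad b_1-110\le(1-e)(d_1-110)+o(e).
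\]
Here $P(\sS_1)\ge\eta$, so $\bar d\in W_{\sS_1}$, and (a) gives
$w_1\le\bar d_1\le150$. Thus $\tau(t)=t-110$ near both points.

In either state $f(b)\le(1-e)f(d)+o(e)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cycle}
Every point of $W_{\sS_2}$ lies in $D$ or has first coordinate at most $1$.
Moreover, if $W_{\sH}\subseteq I\cup D$, then $W_{\sL}$, $W_{\sS_1}$ and
$W_{\sS_2}$ are contained in $D$.
\end{lemma}

\begin{proof}
Let $s\in\{\sS_2,\sS_1,\sL\}$, and let $s'$ be the next state on the cycle. We
always have $P(s')\ge\eta$, so \eqref{eq:regret} gives $\rho\le R$ and
$R^{s'}\le R/\eta$. Passing to the limit, every $w\in W_s$ is a Nash equilibrium
payoff of the one-shot game in $s$ in which $s'$ pays some $d\in W_{s'}$. Note
also that $w_1\ge192$ implies $w\in D$, by Lemma~\ref{lem:edge}(a).

In $\sS_1$, if $d_1<150$ then player~1 stops and $w_2\le41$. Otherwise
$w_1\ge150$, and Lemma~\ref{lem:edge} gives $w_2\le50$ or $w\in D$. So in
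$\sS_2$, either $d_2\le50$, player~2 stops and $w_1\le1$, or $d\in D$, she
passes and $w=d$. This proves the first claim.

Assume now that $W_{\sH}\subseteq I\cup D$, and consider $\sL$. If $d\in D$, then
$w_1\ge d_1\ge192$. If $d\in I$, then $\atry_0$ is strictly dominant for
player~1, because $78<d_1<100$. Player~2 answers with $\beta=1$, because
$d_2<4$, and so $w_1\ge200$. Hence $W_{\sL}\subseteq D$. In $\sS_1$ and $\sS_2$,
passing is strictly best when $d\in D$, which gives the other two inclusions.
\end{proof}

\subsection{Non-existence of approximate equilibria}

\begin{lemma}\label{lem:hub}
$W_{\sH}\subseteq I\cup D$.
\end{lemma}

\begin{proof}
Consider any local witness with $w_1<192$. If $\apass$ or $\atry$ is
significant, then $\bar z\in W_{\sS_2}$ and $\bar z_1\le w_1$, so
$\bar z_1\le1$ by Lemma~\ref{lem:cycle}. For $\apass$ this gives $w_1\le1$. For
$\atry$ it gives $w_1\le52$, by Corollary~\ref{cor:try}. Both
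contradict~\eqref{eq:floor}, so $\apass$ and $\atry$ are negligible.

We may assume that $W_{\sH}\ne\emptyset$. Let $\mu\ge70$ be the least first
coordinate of its points, and suppose that $\mu\le80$. Put
\[
\ell(w)=w_2-1-500(w_1-\mu).
\]
By~\eqref{eq:floor}, the local test $f=\ell^+$ is active. Its witness has
$w_1<81$. Write $b=(1-e)p+e\,r+o(e)$, where $r$ is the expected one-shot payoff
given that the play leaves $\sH$. We check that $\ell(r)\le o(1)$.

Leaving $\sH$ through $(\await,\aquit)$ pays player~1 at least $86$ on average,
and $\ell$ is negative at such payoffs. The only other event that may be
significant is $\aend$. In that case $w_1=70=\mu$, so $\ell(70,0)<0$. Moreover
$\await$ has value at least $86y+70(1-y)$, so $y\to0$. Then $(\aend,\aquit)$,
whose probability is at most $ey$, is negligible.

As $\ell$ is affine, we obtain
$f(b)=\ell(b)\le(1-e)\ell(p)+o(e)\le P(\sH)f(p)+o(e)$, a contradiction. Hence
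$\mu>80$.

Suppose next that the local test $(192-w_1)^+(w_2-3)^+$ is active. For its
witness, $\aend$ is negligible too, since $w_1\ge\mu$. So $(\await,\aquit)$ is
significant, and $\bar p_1\ge\mu>78$. Lemma~\ref{lem:flags}(b) gives
$w_2\le\max(\bar p_2,\bar Q_2)\le3$, a contradiction.

Thus every $w\in W_{\sH}$ with $w_1<192$ has $w_1>80$ and $w_2\le3$, and lies in
$I$ by Lemma~\ref{lem:gap}. The other points lie in $D$ by
Lemma~\ref{lem:edge}(a).
\end{proof}

\begin{proposition}\label{prop:empty}
In $\calG$, the set $W_s$ is empty for every non-final state $s$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:hub} and~\ref{lem:cycle}, the sets $W_{\sL}$, $W_{\sS_1}$ and
$W_{\sS_2}$ lie in $D$. By Lemma~\ref{lem:gap}, $W_{\sH}$ then avoids $I$, so it
lies in $D$ too.

If one of the four sets is non-empty, the global test $f=1$ is active, and its
witness has $w\in D$. Lemma~\ref{lem:high} gives $W_{\sH}\cap I\ne\emptyset$, or
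$w_1\le150$, or $w_2\le60$. All three are false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Take three new final states, with rewards $(1,0)$, $(0,1)$ and $(0,0)$. Replace
each move of $\calG$ to a final state of reward $v$ by a move to these states,
with conditional probabilities $v_1/1000$, $v_2/1000$ and $1-(v_1+v_2)/1000$.
The resulting reachability game has seven states. Every profile pays in it
$1/1000$ of what it pays in $\calG$, so $W_{\sH}$ is still empty.
\end{proof}

\section{Deterministic reachability games}\label{sec:det}

We now show that stochastic transitions are not needed.

\begin{theorem}\label{thm:det}
There are a finite two-player deterministic reachability game, a state $s$ and
an $\epsilon>0$ such that, with invisible actions, there is no $\epsilon$-Nash
equilibrium from $s$.
\end{theorem}

\subsection{Removing stochastic transitions}

A lottery cannot be delegated to a new state, since visiting that state would
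reveal actions. We therefore let the players draw it within the same round, and
we add a bet that discourages them from biasing it.

Let $N=10^4$, $A=2002N^2$ and $B=10A$. We define a deterministic game
$\widehat\calG$ with the same non-final states as $\calG$. An action of player
$i$ is a pair $(a_i,k_i)$, where $a_i$ is an action of $\calG$, and $k_i$
assigns a residue in $\mathbb Z_N$ to each action of her opponent in $\calG$.

All probabilities in $\calG$ are multiples of $1/N$. For each state $s$ and pair
$a=(a_1,a_2)$, fix a map from $\mathbb Z_N$ to states that sends the uniform
distribution to $\Tab(s,a)$. The next state in $\widehat\calG$ is the image of
$k_1(a_2)+k_2(a_1)$.

Call $a$ \emph{random} if $\Tab(s,a)$ is not Dirac. A random pair reaches a
final state with probability at least $1/3$. We choose the map so that the sums
$0$ and $1$ lead to that state, and we redirect them to two copies of it, whose
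rewards are changed by $(A,-A)$ and $(-A,A)$ respectively. Finally, we add $B$
to every terminal reward. All rewards of $\widehat\calG$ are then rational and
lie in $[9A,12A)$.

\begin{proposition}\label{prop:derandom}
In $\widehat\calG$, the set $W_{\sH}$ is empty.
\end{proposition}

\begin{proof}
We subtract $B$ from the payoffs of all plays of $\widehat\calG$, which does not
change regrets. A non-terminating play now pays $(-B,-B)$, and $u_1+u_2\le1000$
at every position.

Let $\sigma$ be an $\epsilon$-Nash equilibrium from $\sH$ in $\widehat\calG$.
Write $b(h)$ and $R(h)$ for the data of the position reached after history $h$.
Let $\tilde\sigma$ be the profile of $\calG$ obtained by forgetting residues,
and let $\tilde u$ and $\tilde b$ be its vectors at $\sH$. We show that
$\tilde b-\tilde u\to0$ as $\epsilon\to0$. By Proposition~\ref{prop:empty}, this
proves the claim.

If one player draws her residues uniformly, transitions and expected terminal
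rewards are those of $\calG$. In $\calG$, each player can force termination
almost surely: player~1 with $\aend$, and player~2 with $\aquit$ and $\astop$.
So $b_i(h)\ge0$ as long as the play has not terminated. A player can also follow
any strategy of $\calG$ for arbitrarily many rounds before forcing termination.
Hence
\begin{equation}\label{eq:dominate}
\tilde b_i\le b_i(\sH).
\end{equation}

\emph{One round.} Fix a non-terminated history $h$, and a pair $a$ of positive
probability under $\tilde\sigma(h)$. Given $a$, the residues $k_1(a_2)$ and
$k_2(a_1)$ are independent, with laws $\lambda_1$ and $\lambda_2$. Consider the
$N\times N$ game in which two residues pay the vector $b$ of the resulting
history. In that game, let $m_i$ be the payoff of player $i$ under
$(\lambda_1,\lambda_2)$. Let $\tilde m_i$ be her payoff when the sum is uniform,
and $M_i$ her best-response payoff against $\lambda_{3-i}$. Then
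$M_i\ge\max(m_i,\tilde m_i)$.

Let $\gamma_i$ be $b_i(h)$ minus the conditional expectation of $M_i$ given
$a_i$. We have $\gamma_i\ge0$, since player $i$ chooses a separate residue for
each action of her opponent. Define the non-negative \emph{losses}
\[
\xi_i=\gamma_i+M_i-m_i,\qquad \tilde\xi_i=\gamma_i+M_i-\tilde m_i .
\]
Averaging over $a$, we get
\begin{equation}\label{eq:loss}
b_i(h)=\Esp(\xi_i+m_i)=\Esp(\tilde\xi_i+\tilde m_i).
\end{equation}

Call the round $(h,a)$ \emph{skewed} if $a$ is random and
$\lambda_i(k)<1/(2N)$ for some $i$ and $k$. In a random round that is not
skewed, each sum has probability at least $1/(2N)$, and
$M_i-\tilde m_i\le2(M_i-m_i)$. In a non-random round, $M_i=m_i=\tilde m_i$. So
$\tilde\xi_i\le2\xi_i$ in every round that is not skewed.

Consider a skewed round, say because of $\lambda_2$. Going round $\mathbb Z_N$
from a maximum of $\lambda_2$ to a minimum, we find $k$ with
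$\lambda_2(k)-\lambda_2(k+1)\ge1/(2N^2)$. With residue $-k$, player~1 wins at
least $A/(2N^2)=1001$ from the bet, and the rest of her payoff is non-negative.
So $M_1\ge1001$, while $M_2\ge\tilde m_2\ge0$. The case of $\lambda_1$ is
symmetric. On the other hand, $m_1+m_2$ is at most $1000$ plus the expected
regret at the next history $h'$. Every skewed round therefore satisfies
\begin{equation}\label{eq:skew}
\xi_1+\xi_2+\Esp\bigl(R(h')\mid h,a\bigr)\ge1 .
\end{equation}

\emph{The play under $\sigma$.} By \eqref{eq:regret} and~\eqref{eq:loss}, the
current regret plus the sum of the past losses $\xi_1+\xi_2$ is a non-negative
martingale, with initial value at most $2\epsilon$. So the expected total loss
is at most $2\epsilon$. Stopping just after the first skewed round and
using~\eqref{eq:skew}, we see that such a round occurs with probability at most
$2\epsilon$.

Moreover, $b_i$ is a bounded supermartingale. It stays non-negative on
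non-terminating plays, which pay $-B$. These plays therefore have probability at
most $\epsilon/B\le\epsilon$.

\emph{The play under $\tilde\sigma$.} Run $\tilde\sigma$ in $\widehat\calG$ with
uniform residues, keeping the above definitions of losses and skewed rounds. The
expected terminal reward is then $\tilde u$. Fix $n$, and let $\theta$ be the
first round that is skewed or is the $(n+1)$-th random round.

Up to the choice of the pair $a$ in round $\theta$, each finite sequence of
states and pairs is at most $2^n$ times as likely as under $\sigma$. Each random
round terminates with probability at least $1/3$. Consequently:
\begin{itemize}
\item $\theta$ is finite with probability at most $2^{n+1}\epsilon+(2/3)^n$;
\item the probability that $\theta=\infty$ and the play does not terminate is at
most $2^n\epsilon$;
\item the expected sum of the $\tilde\xi_i$ before round $\theta$ is at most
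$2^{n+2}\epsilon$.
\end{itemize}
Now iterate the second equality of~\eqref{eq:loss} up to round $\theta$. Since
$b_i$ is bounded and equals the reward in final states, we obtain
\[
b_i(\sH)\le\tilde u_i+c\,\bigl(2^n\epsilon+(2/3)^n\bigr),
\]
where $c$ depends only on the game. We conclude with~\eqref{eq:dominate}, by
choosing $n$ large and then $\epsilon$ small.
\end{proof}

\subsection{Restricting to rewards in $\{0,1\}$}

\begin{definition}
A \emph{block} is a deterministic game with an initial state, from which every
play terminates. It is \emph{rigid with value $v$} if each player $i$ has a
strategy that guarantees her at least $v_i$, and if $u\to v$ along every
sequence of profiles with $R\to0$.
\end{definition}

\begin{lemma}\label{lem:subst}
Let $\mathcal K'$ be obtained from a game $\mathcal K$ by replacing final states
with disjoint rigid blocks whose values are the rewards of those states.
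Consider a sequence of profiles of $\mathcal K'$ whose regrets, at some
non-final state of $\mathcal K$, tend to $0$. Then the regrets of their
restrictions to $\mathcal K$ tend to $0$, and so do the differences between the
payoffs in the two games. In particular, if $\mathcal K$ is a rigid block, then
$\mathcal K'$ is rigid with the same value.
\end{lemma}

\begin{proof}
A deviating player can secure the value of any block that is entered. So her
best-response payoff in $\mathcal K$ is at most that in $\mathcal K'$.

By~\eqref{eq:regret}, the expected regret on entering a block tends to $0$. By
rigidity, the difference between the payoff expected on entering a block and the
value of that block tends to $0$ in probability. It is bounded, so the payoffs
in the two games differ by $o(1)$. The claims follow.
\end{proof}

For $r_0,\dots,r_{n-1}\in[0,1]^2$, the \emph{cyclic game} on this list is the
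one-round game in which each player chooses a residue modulo $n$, and the
residues $k$ and $l$ give the reward $r_{k+l}$.

\begin{lemma}\label{lem:cyclic}
A cyclic game is rigid, with value $v=\frac1n\sum_jr_j$, in both of the
following cases:
\begin{itemize}
\item[\textup{(a)}] every $r_j$ is $(1,0)$ or $(0,1)$;
\item[\textup{(b)}] $r_0=(1,0)$, $r_1=(0,1)$, and both coordinates of
$\sum_{j\ge2}r_j$ are less than $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Uniform play gives player $i$ exactly $v_i$. By compactness, it remains to show
that every Nash equilibrium $(\lambda_1,\lambda_2)$ pays $v$. In case~(a) this
holds because the game is constant-sum.

In case~(b), player~1 can obtain at least $\max\lambda_2$, while a residue $k$
with $\lambda_2(-k)=0$ gives her less. So $\lambda_1(k)>0$ implies
$\lambda_2(-k)>0$. In the same way, $\lambda_2(l)>0$ implies
$\lambda_1(1-l)>0$. The support of $\lambda_1$ is thus closed under
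$k\mapsto k+1$, and both supports are full. Each player is then indifferent
between all her residues, and receives what uniform play would give her.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Lemma~\ref{lem:cyclic}, there are rigid blocks with rewards in $\{0,1\}^2$ of
value $(t,1-t)$, for every rational $t\in[0,1]$, and of value $(1/n,1/n)$, for
every $n\ge2$.

Each reward vector $v$ of $\widehat\calG$ is of the form $6A\,(1+X,1+Y)$, with
rational $X,Y\in[1/2,1)$. Put $t=(1+X-Y)/2$, and write $(X+Y-1)/2=j/n$ with
integers $j\ge0$ and $n\ge2$. Then
\[
(X,Y)=(t,1-t)+j\,(1/n,1/n).
\]
Form the list consisting of $(1,0)$, $(0,1)$, $(t,1-t)$ and $j$ copies of
$(1/n,1/n)$. Pad it with copies of $(0,0)$ to a length $N'$ that is the same for
all $v$. By Lemma~\ref{lem:cyclic}(b), the cyclic game on this list is rigid
with value $v/(6AN')$. By Lemma~\ref{lem:subst}, substituting the blocks above
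gives a rigid block of the same value with rewards in $\{0,1\}^2$.

Divide the rewards of $\widehat\calG$ by $6AN'$, and replace each final state by
the corresponding block. This is a deterministic reachability game. By
Lemma~\ref{lem:subst} and Proposition~\ref{prop:derandom}, its set $W_{\sH}$ is
empty.
\end{proof}

\begin{remark}
Since targets are sinks, both theorems also apply to B\"uchi, parity and
mean-payoff objectives defined on states. They extend to more players by adding
players who have no choice. Our games do have equilibria under imprecise
deviations, for every positive imprecision~\cite{BMS16}. However small the
imprecision, each of them leaves some player an exact deviation that gains more
than a fixed $\epsilon>0$.
\end{remark}

\begin{remark}
The proof uses the fact that the play after a move from $\sH$ to $\sS_2$ cannot
depend on which action caused the move. A player who remembers her own action
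has partial information about this. We leave open whether two-player
terminal-reward games always have $\epsilon$-Nash equilibria when each player
sees the states and her own past actions.
\end{remark}

\end{document}
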